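# Model-based Reinforcement Learning in Lipschitz MDPs: the Minimax Regret up to a Constant Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online learning in finite-horizon Markov decision processes (MDPs) with Lipschitz rewards and transitions that are $\lambda_p$-Lipschitz in the Wasserstein distance. For fixed $\lambda_p<1$, Long, Li and Wu (2026) proved a regret bound $\widetilde O\big(H^{\frac{d+3}{d+2}}K^{\frac{d+d_S}{d+d_S+1}}\big)$. Here $H$ is the horizon, $K$ is the number of episodes, and $d$, $d_S$ are the covering dimensions of the state–action space and the state space. We give a model-based algorithm with regret $\widetilde O\big(HK^{\frac{d+1}{d+2}}\big)$ under the same assumptions. On doubling spaces with $d\ge2$ and oblivious initial states, the bound has no logarithmic factor. More precisely, we show that on cubes the minimax regret at confidence $1-\delta$ is

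$$\Theta\Big(H\tau K^{\frac{d+1}{d+2}}\Big[\min\Big\{\nu,\frac1\tau\Big\}\Big(1+\frac{\log(1/\delta)}{H}\Big)\Big]^{\frac1{d+2}}\Big),\qquad \tau=\min\Big\{H,\frac1{1-\lambda_p}\Big\},$$

where $\nu$ bounds the variance of the transitions. For $\lambda_p\in[1/2,1]$ the constants depend only on the dimensions. The formula holds for $H\ge2(d_S+1)$ and $e^{-\sqrt K}\le\delta<1/4$, under an explicit condition on $K$.

**Keywords:** Reinforcement learning, minimax regret, kernel smoothing, Lipschitz MDP

## 1 Introduction

The regret of online reinforcement learning (RL) in finite MDPs is now well understood. Optimistic value iteration is minimax optimal up to logarithms (Azar et al., 2017; Zhang et al., 2024). For large $K$, even the logarithms can be removed from the expected regret (Zamir et al., 2026).

With continuous states and actions, a learner has to pool observations made at nearby points. Kernel smoothing (Ormoneit and Sen, 2002) does this by local averaging, and Domingues et al. (2021a) gave its first episodic regret bound. Long, Li and Wu (2026) added a Bernstein-type bonus. Their algorithm, KBVI-BUCB, has regret

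$$\widetilde O\big(H^{\frac{d+3}{d+2}}K^{\frac{d+d_S}{d+d_S+1}}\big).\tag{1}$$

They leave two questions open. The first is whether the exponent of $K$ can be lowered to $\frac{d+1}{d+2}$. The second is whether a nontrivial bound holds when $K<H^{(d+d_S+1)/(d+2)}$. Their bound also treats $1/(1-\lambda_p)$ as a constant, and it does not show how much a variance-based bonus gains when the noise is small.

Two obstacles stand between (1) and an exact answer. First, the estimated values depend on the same data as the estimated transitions. Covering all Lipschitz functions separately in each region of the space deals with this dependence, but puts $d_S$ in the exponent. Second, optimism is usually enforced in all regions simultaneously, which costs a logarithm. We address both with a multiscale kernel value iteration algorithm, MKVI.

**Table 1.** Worst-case regret for fixed $\lambda_p<1$ and fixed confidence. Our upper bound is shown for doubling spaces with $d\ge2$ and oblivious initial states. Otherwise it holds up to logarithms.

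| Method | Regret |
|---|---|
| Kernel-UCBVI (Domingues et al., 2021a) | $\widetilde O(H^3K^{\frac{2d}{2d+1}})$ |
| Q-learning (Song and Sun, 2019; Sinclair et al., 2019) | $\widetilde O(H^{5/2}K^{\frac{d+1}{d+2}})$ |
| AdaMB, $d_S>2$ (Sinclair et al., 2020) | $\widetilde O(H^{\frac{d+2}{d+1}}K^{\frac{d+d_S-1}{d+d_S}})$ |
| AdaMB, $d_S\le2$ (Sinclair et al., 2023) | $\widetilde O(H^{3/2}K^{\frac{d+1}{d+2}})$ |
| KBVI-BUCB (Long et al., 2026) | $\widetilde O(H^{\frac{d+3}{d+2}}K^{\frac{d+d_S}{d+d_S+1}})$ |
| MKVI (Corollary 3) | $O(HK^{\frac{d+1}{d+2}})$ |
| Lower bound (Theorem 4) | $\Omega(HK^{\frac{d+1}{d+2}})$ |

Our contributions are the following.

1. We lower both exponents in (1) to their optimal values, which answers both questions above. In the setting of Table 1 we also remove all logarithms, for every $H$ and $K$.
2. We determine, again up to constants, how the minimax regret depends on the contraction coefficient, the noise level and the confidence level. The case $\lambda_p=1$ is included. Low noise helps once $\nu$ falls below $1/\tau$, and can bring the exponent of $K$ arbitrarily close to $\frac d{d+1}$. Confidence costs only a constant factor as long as $\log(1/\delta)\le\min\{H,\sqrt K\}$.
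3. The proof uses two arguments that may be useful elsewhere. One controls failures of optimism by an exponential moment that grows by a constant factor per step. The other covers the whole monotone sequence of value estimates once, for all regions together.

Section 2 reviews related work and Section 3 describes the model. Section 4 presents the algorithm, Section 5 the guarantees and Section 6 the main ideas. Section 7 discusses limitations. The appendices contain the full proofs.

## 2 Related works

**Optimism in online RL.** We use optimistic value iteration with non-increasing estimates, as in Azar et al. (2017). Keeping a variance-aware Bellman update monotone is an idea of Zhang et al. (2021). Zanette and Brunskill (2019) showed that small variance or small range of the value function reduces regret. Zhang et al. (2024) decouple values from transitions in finite MDPs by a union bound over profiles of visit counts. We take a union bound over rounded value sequences instead, because counts do not record where inside a region a sample was taken. Approximating a long horizon by discounting is familiar from average-reward RL (Wei et al., 2020).

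**Relaxed optimism.** MOSS (Audibert and Bubeck, 2009) removes the logarithm for bandits by tolerating some underestimation. Lee and Oh (2025) use approximately optimistic values in finite MDPs. The closest work in this direction is Zamir et al. (2026), who prove expected regret $O(\sqrt{H^3SAK}+H^3S^2A\log^2K)$ with $S$ states and $A$ actions. Applying that bound to a discretization would bring $d_S$ back through the second term.

**Kernel smoothing and adaptive partitions.** Our model and the Lipschitz interpolation step follow Domingues et al. (2021a) and Long et al. (2026). Trusting a local average only after a fixed number of samples goes back to R-max (Brafman and Tennenholtz, 2002) and, in metric spaces, to Kakade et al. (2003) and Pazis and Parr (2013). Coarse-to-fine refinement appears in Slivkins (2014) and Sinclair et al. (2019, 2020, 2023). The bounds of Sinclair et al. (2023) depend on a zooming dimension and can beat worst-case bounds on favourable instances. The Q-learning results need only a Lipschitz $Q^*$.

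**Lower bounds and other models.** The exponent $\frac{d+1}{d+2}$ is that of Lipschitz contextual bandits (Slivkins, 2014), and Sinclair et al. (2023) record a lower bound linear in $H$. Our construction adapts the long-lived rewarding state of Jaksch et al. (2010) and Domingues et al. (2021b) to Lipschitz dynamics. Its high-confidence part uses a change of measure in the style of Gerchinovitz and Lattimore (2016). For $\lambda_p>1$, the dependence on $H$ is exponential (Maran et al., 2024). Hu and Simchi-Levi (2026) determine the exponent of $K$ in a different model, with transition densities in a Sobolev space.

## 3 Problem formulation

Let $(\mathcal S,\rho_{\mathcal S})$ and $(\mathcal A,\rho_{\mathcal A})$ be compact metric spaces, and equip $\mathcal Z=\mathcal S\times\mathcal A$ with $\rho=\rho_{\mathcal S}+\rho_{\mathcal A}$. For each $h\in[H]=\{1,\dots,H\}$ there is a known reward $r_h$ and an unknown transition kernel $P_h$. We write $P_hf(z)$ and $\mathbb V_h(f,z)$ for the mean and variance of $f$ under $P_h(\cdot|z)$.

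In episode $k$ the learner receives $s_1^k$, follows a deterministic Markov policy $\pi^k$, and visits $z_h^k=(s_h^k,a_h^k)$ at step $h$. Let $V_h^\pi$ be the expected reward collected by $\pi$ from step $h$ on, and let $V_h^*=\sup_\pi V_h^\pi$. The regret is

$$\mathcal R(K)=\sum_{k=1}^K\big(V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\big).$$

Initial states are *adaptive* if they may depend on the observed history. They are *oblivious* if their sequence is fixed in advance or drawn independently of the interaction.

**Assumption 1 (Lipschitz property).** There are known constants $\lambda_r>0$ and $\lambda_p\in(0,1]$ such that, for all $h,z,z'$,

$$|r_h(z)-r_h(z')|\le\lambda_r\rho(z,z'),\qquad W_1\big(P_h(\cdot|z),P_h(\cdot|z')\big)\le\lambda_p\rho(z,z'),$$

where $W_1$ is the 1-Wasserstein distance.

This is the assumption of Long et al. (2026), except that $\lambda_p=1$ is allowed. We normalize so that

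$$\operatorname{diam}(\mathcal Z)\le1,\qquad\lambda_r=1,\qquad0\le r_h\le1.$$

To do so, divide both metrics by the diameter $D$ of $\mathcal Z$, and replace $r_h$ by $(r_h-\min r_h)/(\lambda_rD)$. This preserves $\lambda_p$ and divides the regret by $\lambda_rD$. No separate bound on the total reward is needed. After normalization, the range (maximum minus minimum) of an $L$-Lipschitz function is at most $L$.

Let $\nu\in(0,1]$ be a known number with $\mathbb V_h(f,z)\le\nu$ for all $h$, $z$ and all 1-Lipschitz $f$. The choice $\nu=1$ is always valid, so this is not an extra assumption. Define

$$\tau=\min\{H,1/(1-\lambda_p)\},\qquad\bar\nu=\min\{\nu,1/\tau\}.$$

## 4 Algorithm

### 4.1 Algorithm

MKVI takes a finest bandwidth $\sigma=2^{-J}$ and a parameter $\Lambda\ge1$. It sets a discount factor, a bonus coefficient and a sample threshold:

$$\gamma=1-\sigma,\qquad\eta=\frac{\sigma}{\tau\bar\nu},\qquad n=2\Big\lceil\frac{2\Lambda\bar\nu}{\sigma^2}\Big\rceil.\tag{2}$$

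For $0\le j\le J$ let $\sigma_j=2^{-j}$. Let $\mathcal C_j$ be a maximal subset of $\mathcal Z$ with pairwise distances greater than $\sigma_j$. It is a $\sigma_j$-cover, and $|\mathcal C_0|=1$.

A *cell* is a pair $c=(j,z_c)$ with $z_c\in\mathcal C_j$. It has level $j$, centre $z_c$ and radius $\sigma_c=\sigma_j$. Let $c_j(z)$ be the level-$j$ cell whose centre is nearest to $z$. Let $\mathcal A_0$ be the set of action coordinates of $\mathcal C_J$, which is a finite $\sigma$-cover of $\mathcal A$. All ties are broken in a fixed order.

For each step $h$, each cell keeps a list of observed next states. The cell is *active* at step $h$ once this list has at least $n$ entries.

**Algorithm 1 (MKVI).** For $k=1,\dots,K$, compute $Q_H^k,\dots,Q_1^k$ as in Section 4.2. Then, for $h=1,\dots,H$:

1. Play $a_h^k\in\arg\max_{a\in\mathcal A_0}Q_h^k(s_h^k,a)$ and observe $s_{h+1}^k$.
2. If $k\le n$, store $s_{h+1}^k$ in the level-0 cell.
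3. If $k>n$, let $j$ be the largest level at which $c_j(z_h^k)$ is active. Call this a *use* of the cell $c_h^k:=c_j(z_h^k)$. If $j<J$ and this is an odd-numbered use of that cell at step $h$, store $s_{h+1}^k$ in $c_{j+1}(z_h^k)$. Otherwise store it in $c_h^k$.

### 4.2 Multiscale kernel estimates of the value functions

**1. Local average and bonus.** For points $x_1,\dots,x_t\in\mathcal S$ with $t\ge2$, let $\bar f=t^{-1}\sum_if(x_i)$ and

$$\mathcal T(f;x_1,\dots,x_t)=\bar f+\frac{\eta}{t-1}\sum_{i=1}^t\big(f(x_i)-\bar f\big)^2.$$

Write $\widehat{\mathcal T}_{h,c}^kf$ for this quantity computed from the list of $(h,c)$ at the start of episode $k$. It is a Nadaraya–Watson estimate with zero-one weights, plus a variance bonus.

**2. Cell values.** Start from $q_h^0(c)=\infty$ and $V_{H+1}^k=0$. Inactive cells keep the value $\infty$. For an active cell,

$$q_h^k(c)=\min\big\{q_h^{k-1}(c),\ r_h(z_c)+\gamma\widehat{\mathcal T}_{h,c}^kV_{h+1}^k+9\tau\sigma_c\big\}.\tag{3}$$

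**3. Interpolation.** Set

$$Q_h^k(z)=\min\Big\{\frac1\sigma,\ \min_c\big[q_h^k(c)+2\tau\rho(z,z_c)\big]\Big\},\qquad V_h^k(s)=\max_{a\in\mathcal A_0}Q_h^k(s,a).\tag{4}$$

Thus $V_h^k$ is $2\tau$-Lipschitz, takes values in $[0,1/\sigma]$, and is non-increasing in $k$. Given the nets, the running time is polynomial in $H$, $K$ and the number of cells.

## 5 Theoretical guarantee

Let $\widetilde{\mathcal C}_j$ be a maximal subset of $\mathcal S$ with pairwise distances greater than $\sigma_j$. Put

$$N=\sum_{j=0}^J|\mathcal C_j|,\qquad\Sigma=\sum_{j=0}^J\sigma_j|\mathcal C_j|,\qquad\widetilde\Sigma=\sum_{j=0}^J\sqrt{\sigma_j}\,|\widetilde{\mathcal C}_j|,$$

$$\iota=\log\big(eN(K+1)\big),\qquad\kappa=1+\sup_z\sum_c\exp\Big(-\frac{\rho(z,z_c)+\sigma_c}{\sigma}\Big).$$

The number $\kappa\le N+1$ measures how many cells lie near a single point.

**Theorem 2.** *Let Assumption 1 hold, and suppose that $2600\,\sigma\iota^2\le\bar\nu$. Fix $\delta\in(0,1)$. Let $\ell=\log(6/\delta)$ for oblivious initial states and $\ell=\log(6|\widetilde{\mathcal C}_J|/\delta)$ for adaptive ones. Put*

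$$\vartheta=\max\Big\{1,\frac{\log(4\kappa)+\ell/H}{\Lambda}\Big\}.$$

*There is an absolute constant $C$ such that, with probability at least $1-\delta$, MKVI satisfies*

$$\mathcal R(K)\le CH\tau\Big[\vartheta\Big(K\sigma+\frac{\Lambda\bar\nu\,\Sigma}{\sigma^2}\Big)+\frac{\iota^2\widetilde\Sigma}{\sigma}+\ell\Big].$$

*Proof.* See Appendix F. ∎

The corresponding theorem of Long et al. (2026) contains $H^2$ times the product of the covering numbers of $\mathcal Z$ and $\mathcal S$. In Theorem 2 the two covering numbers appear in separate terms.

Now suppose that the $u$-covering numbers of $\mathcal Z$ and $\mathcal S$ are at most $c_0u^{-d}$ and $c_0u^{-d_S}$ for $u\in(0,1]$, with integers $1\le d_S\le d$. Call $\mathcal Z$ *doubling* if there are constants $c_0',d_0$ such that, for $0<u\le R$, each ball of radius $R$ contains at most $c_0'(R/u)^{d_0}$ points with pairwise distances greater than $u$. Every subset of a finite-dimensional normed space is doubling. Define

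$$\bar\sigma=\Big(\frac{\bar\nu\Lambda}{K}\Big)^{\frac1{d+2}},\qquad\mathfrak R(\Lambda)=H\tau K\bar\sigma=H\tau K^{\frac{d+1}{d+2}}(\bar\nu\Lambda)^{\frac1{d+2}}.$$

**Corollary 3.** *There are $c_1\in(0,1)$ and $C>0$, depending only on the covering and doubling parameters, with the following property. Let $e^{-\sqrt K}\le\delta<1$, take $\sigma\in(\bar\sigma/2,\bar\sigma]$, and suppose that*

$$\bar\sigma^{\alpha}\log^2(eK)\le c_1\bar\nu,\qquad\alpha=\begin{cases}1,&d>d_S,\\1/2,&d=d_S.\end{cases}\tag{5}$$

*If $d\ge2$, then $\mathcal R(K)\le C\,\mathfrak R(\Lambda)$ with probability at least $1-\delta$ in each of these cases:*

- *(a) $\mathcal Z$ is doubling, initial states are oblivious, and $\Lambda=1+\log(1/\delta)/H$;*
- *(b) $\mathcal Z$ is doubling, initial states are adaptive, and $\Lambda=1+\log(K/\delta)/H$;*
- *(c) $\mathcal Z$ is arbitrary, initial states are adaptive, and $\Lambda=\log(eK)+\log(1/\delta)/H$.*

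*For $d=1$ these bounds hold with an extra factor $\log(eK)$. For $d\ge2$, doubling $\mathcal Z$ and oblivious initial states, the choice $\Lambda=1$ gives $\mathbb E\mathcal R(K)\le C\,\mathfrak R(1)$.*

*If $\lambda_p<1$ and $\nu=1$, condition (5) can be dropped by letting $C$ depend on $\lambda_p$ and playing arbitrarily when (5) fails.*

*Proof.* By (5), $\bar\sigma\le\bar\nu$. Hence $\bar\sigma^{d+2}\ge\bar\sigma/K$, that is, $\bar\sigma\ge K^{-1/(d+1)}\ge K^{-1/2}$. Since $|\mathcal C_j|\le c_0(\sigma_j/2)^{-d}$ and $|\widetilde{\mathcal C}_j|\le c_0(\sigma_j/2)^{-d_S}$, we obtain

$$N+|\widetilde{\mathcal C}_J|\le CK,\qquad\iota\le C\log(eK),\qquad\widetilde\Sigma\le C\sigma^{1/2-d_S},\qquad\Sigma\le C\sigma^{1-d}.$$

The last bound needs an extra factor $\log(eK)$ when $d=1$. For small $c_1$, the hypothesis of Theorem 2 now follows from (5).

If $\mathcal Z$ is doubling, then $\sum_{z'\in\mathcal C_j}e^{-\rho(z,z')/\sigma}\le\sum_{i\ge1}c_0'i^{d_0}e^{1-i}$ for every $j$ and $z$. Also $\sum_je^{-\sigma_j/\sigma}\le1$, so $\kappa\le C$. In general $\kappa\le CK$. Thus $\vartheta\le C$ in all three cases.

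We have $\Lambda\bar\nu\bar\sigma^{-d-1}=K\bar\sigma$, which balances the first two terms of Theorem 2. The other two satisfy

$$\frac{\iota^2\widetilde\Sigma}{\sigma}\le C\iota^2\sigma^{\alpha}\sigma^{-d-1}\le C\bar\nu\sigma^{-d-1}\le CK\bar\sigma,\qquad\ell\le C\sqrt K\le CK\bar\sigma.$$

This proves the high-probability bounds.

For the expectation, take $\Lambda=1$. Theorem 2 gives $\mathcal R(K)\le C\,\mathfrak R(1)\log(6/\delta)$ with probability at least $1-\delta$, for every $\delta\in(0,1)$. Integrate this tail bound.

Finally, let $\lambda_p<1$ and $\nu=1$. Then $\bar\nu\ge1-\lambda_p$ and $\Lambda\le C\sqrt K$, so (5) holds for all $K\ge K_0$, with $K_0$ independent of $H$ and $\delta$. For $K<K_0$, every algorithm has $\mathcal R(K)\le K_0H\le K_0\mathfrak R(\Lambda)$. ∎

The rate in case (a) cannot be improved.

**Theorem 4.** *Let $\mathcal S=[0,1]^{d_S}$ and $\mathcal A=[0,1]^{d_A}$, each with the metric $\frac12\|\cdot\|_\infty$, where $d_S,d_A\ge1$ and $d=d_S+d_A$. For each $\lambda_0\in(0,1]$ there is $c=c(d,\lambda_0)>0$ with the following property. Suppose that*

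$$\lambda_p\in[\lambda_0,1],\quad\nu\in(0,1],\quad H\ge2(d_S+1),\quad K\ge64,\quad e^{-\sqrt K}\le\delta<\tfrac14,$$

*and put $\Lambda=1+\log(1/\delta)/H$. For every, possibly randomized, algorithm there is a normalized MDP with parameters $\lambda_p,\nu$ and a fixed initial state such that*

$$\mathbb P\Big(\mathcal R(K)\ge c\min\{HK\tau\bar\nu,\ \mathfrak R(\Lambda)\}\Big)>\delta.$$

*Proof.* See Appendix G. ∎

Under (5) the minimum equals $\mathfrak R(\Lambda)$, which gives the formula in the abstract. Taking $\delta=1/5$ shows that the bound on the expected regret is also optimal. We add four remarks.

First, for fixed $\lambda_p<1$, case (c) makes no assumption beyond those of Long et al. (2026). Up to logarithms, it improves (1) by the factor $H^{\frac1{d+2}}K^{\frac1{d+2}-\frac1{d+d_S+1}}$. The regret per step tends to zero as $K$ grows, uniformly in $H$.

Second, for $\nu=1$ and fixed $\delta$ the minimax regret on cubes is $\Theta\big(H(\tau K)^{\frac{d+1}{d+2}}\big)$. The exponent of $H$ is therefore $1$ for fixed $\lambda_p<1$ and $2-\frac1{d+2}$ for $\lambda_p=1$. Here (5) reads $K\ge C\tau^{d+1}\log^{2d+4}(eK)$. This threshold is optimal up to its logarithm, because Theorem 4 gives regret $\Omega(HK)$ when $K\le\tau^{d+1}$.

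Third, fix $\lambda_p<1$ and $\delta$, and let $\nu=K^{-a}$ with $0\le a<\frac1{d+1}$. For large $K$, the minimax regret on cubes is $\Theta\big(HK^{\frac{d+1-a}{d+2}}\big)$.

Finally, case (b) matches Theorem 4 whenever $H\ge\log K$ or $\delta\le1/K$. In these regimes adaptive initial states cost only a constant factor.

## 6 Technique overview

The proof of Theorem 2 has four parts.

### 6.1 A maximal inequality

The following inequality explains why the bonus needs no logarithm. Its proof combines two classical facts about U-statistics: Hoeffding's (1963) averaging over disjoint pairs, and the reverse martingale property.

**Theorem 5.** *Let $\xi_1,\xi_2,\dots$ be i.i.d. with mean $m$ and values in an interval of length $B$. Let $\bar\xi_t$ and $\widehat{\mathbb V}_t$ be the mean and unbiased sample variance of the first $t$ terms. If $0<\eta\le1/B$, $n\ge2$ is even and $\epsilon\ge4/(n\eta)$, then*

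$$\mathbb E\sup_{t\ge n}\exp\Big(\frac{m-\bar\xi_t-\eta\widehat{\mathbb V}_t}{\epsilon}\Big)\le4.$$

The proof is in Appendix B.

### 6.2 A good event

The samples in a cell are not i.i.d., because the learner chooses where in the cell to act. We couple them with independent *ideal samples* drawn at the cell centre. With high probability, replacing real samples by ideal ones changes the update by little more than the smoothing bias (Appendix C).

### 6.3 Approximate optimism

From the ideal samples we build a lower envelope for all the estimates $V_h^k$. The envelope at step $h+1$ is independent of the ideal samples at step $h$, so Theorem 5 applies.

We measure its shortfall from the optimal discounted value by an exponential moment at scale $\epsilon=\tau\sigma/\Lambda$. One Bellman step multiplies this moment by at most $4\kappa$. The total shortfall is therefore at most $\epsilon(H\log(4\kappa)+\ell)$ with high probability (Appendix D). This is why $\log(1/\delta)$ is added to $H$ and does not multiply it.

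### 6.4 Regret analysis

The regret is bounded by the shortfall plus a sum of Bellman residuals. To control the residuals, we round the estimated values to a grid, without bias. A non-increasing sequence on a finite grid is determined by how often it takes each value. There are thus few possible rounded *sequences*, and one union bound covers all cells together (Appendix E).

The remaining variance terms are at most a small multiple of the residual sum itself, and can be absorbed (Appendix F).

## 7 Discussion

Corollary 3 and Theorem 4 give the order of the minimax regret jointly in $H$, $K$, $\lambda_p$, $\nu$ and $\delta$. The upper bound concerns MKVI, and we do not claim it for KBVI-BUCB or for Gaussian kernels. MKVI is designed for spaces whose covering numbers grow polynomially, and Theorem 2 does not recover the $\sqrt K$ rate on finite spaces. We have not optimized the constants or run experiments.

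The exact order remains open in the logarithmic window excluded by (5), and for noise below the level $\nu\approx K^{-1/(d+1)}$. We also do not know whether any logarithm is necessary for $d=1$, for non-doubling spaces, or for adaptive initial states with $H\ll\log K$.

## Appendix A. Notation and basic facts

In Appendices A–F, the hypotheses of Theorem 2 hold and $C$ denotes absolute constants. We write $x_+=\max\{x,0\}$ and $x_-=(-x)_+$. The symbol $\sum'$ denotes summation over $n<k\le K$ and $h\in[H]$. The symbol $\mathbb E_k$ denotes expectation given the history up to and including $s_1^k$. Set

$$\Gamma=2600,\qquad\epsilon=\frac{\tau\sigma}{\Lambda},\qquad\mathcal B=H\tau\Big[\vartheta(K\sigma+n\Sigma)+\frac{\iota^2\widetilde\Sigma}{\sigma}+\ell\Big].$$

Since $n\le5\Lambda\bar\nu/\sigma^2$, it suffices to prove $\mathcal R(K)\le C\mathcal B$. The choice of parameters gives

$$\sigma\le\eta\le\frac1{\Gamma\tau\iota^2},\qquad n\eta\tau\sigma\ge4\Lambda,\qquad H\log(4\kappa)+\ell\le\vartheta H\Lambda.\tag{6}$$

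We also have $N\le\Sigma/\sigma$, $\iota\le1/\sigma$ and $\Sigma\ge1$. Hence

$$\frac{HN+\iota\ell}{\eta}\le\frac{2\vartheta H\Lambda\Sigma}{\eta\sigma}\le\mathcal B.\tag{7}$$

Define the discounted optimal values by $U_{H+1}=0$ and

$$Q_h^\gamma=r_h+\gamma P_hU_{h+1},\qquad U_h(s)=\max_{a\in\mathcal A_0}Q_h^\gamma(s,a).$$

By backward induction, both functions take values in $[0,\min\{H,1/\sigma\}]$ and have Lipschitz constant at most $\sum_{i\le H-h}\lambda_p^i\le\tau$. The error

$$g_h^k=V_h^k-U_h$$

is $3\tau$-Lipschitz and non-increasing in $k$, and $\|g_h^k\|_\infty\le1/\sigma$.

For $k>n$, let $t_h^k\in[n,K]$ be the number of samples in the used cell $c_h^k$ at the start of episode $k$.

**Lemma 6.** *At each step $h$, a cell is used at most twice with any given number of samples. Moreover, $\tau\sum'\sigma_{c_h^k}\le4\mathcal B$.*

*Proof.* Each even-numbered use adds a sample to the used cell. This gives the first claim.

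Each odd-numbered use at a level $j<J$ adds a sample to an inactive cell of level $j+1$. So, for each $h$, there are at most $2n|\mathcal C_{j+1}|$ uses at level $j$. Therefore $\sum_{k>n}\sigma_{c_h^k}\le K\sigma+4n\Sigma$. ∎

**Lemma 7.** *Let $f,f'$ be $2\tau$-Lipschitz, and let $x,y\in\mathcal S^t$ with $t\ge2$.*

1. *If $f\ge f'-a$ for a constant $a$, then $\mathcal T(f;x)\ge\mathcal T(f';x)-a$.*
2. *$\mathcal T(f;x)\le\max f+\tau$.*
3. *$|\mathcal T(f;x)-\mathcal T(f;y)|\le\frac{4\tau}t\sum_i\rho_{\mathcal S}(x_i,y_i)$.*

*Proof.* We have

$$\mathcal T(f;x)=\binom t2^{-1}\sum_{i<j}\varphi\big(f(x_i),f(x_j)\big),\qquad\varphi(u,v)=\frac{u+v}2+\frac\eta2(u-v)^2.\tag{8}$$

On the convex set $\{|u-v|\le2\tau\}$, both partial derivatives of $\varphi$ lie in $[0,1]$, and its quadratic term is at most $\tau$. Also $\varphi(u+a,v+a)=\varphi(u,v)+a$. The three claims follow by averaging over pairs. ∎

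## Appendix B. Proof of Theorem 5

We may assume $m=0$. Let $v=\mathbb E\xi_1^2$ and $\Phi=\varphi(\xi_1,\xi_2)$, with $\varphi$ as in (8). Then $\mathbb E\Phi=\eta v$ and $\Phi\ge-B$. Since $\eta|\xi_1-\xi_2|\le1$,

$$\Phi^2\le\tfrac12(\xi_1+\xi_2)^2+\tfrac12(\xi_1-\xi_2)^2=\xi_1^2+\xi_2^2.$$

Put $a=2/(n\epsilon)\le\eta/2$. Using $e^x\le1+x+x^2$ for $x\le1$, we get

$$\mathbb Ee^{-a\Phi}\le1-a\eta v+2a^2v\le1.$$

By independence, $T=\frac2n\sum_{i\le n/2}\varphi(\xi_{2i-1},\xi_{2i})$ satisfies $\mathbb Ee^{-T/\epsilon}\le1$.

Let $\mathcal G_t$ be generated by the multiset $\{\xi_1,\dots,\xi_t\}$ and by $\xi_{t+1},\xi_{t+2},\dots$. These σ-fields decrease in $t$. By symmetry and (8), $\mathbb E[T|\mathcal G_t]=\bar\xi_t+\eta\widehat{\mathbb V}_t$ for $t\ge n$. Jensen's inequality gives

$$e^{-(\bar\xi_t+\eta\widehat{\mathbb V}_t)/\epsilon}\le\mathbb E\big[e^{-T/(2\epsilon)}\,\big|\,\mathcal G_t\big]^2.$$

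The conditional expectations on the right form a reverse martingale. By Doob's $L^2$ inequality, the supremum of their squares has mean at most $4\mathbb Ee^{-T/\epsilon}\le4$. ∎

## Appendix C. A good event

Draw independent variables $Y_{h,c,i}\sim P_h(\cdot|z_c)$ for all $h$, $c$ and $i\ge1$. Oblivious initial states are independent of these variables, and we condition on them.

We realize the interaction as follows. Suppose the learner plays $z$ at step $h$. The cell $c$ that will store the next state is already determined, and $\rho(z,z_c)\le\sigma_c$. If this will be the $i$-th sample of $(h,c)$, reveal $Y_{h,c,i}$. Then draw the next state $X_{h,c,i}$ from its conditional law given $Y_{h,c,i}$ under an optimal $W_1$-coupling of $P_h(\cdot|z)$ and $P_h(\cdot|z_c)$. On a compact metric space, optimal couplings can be chosen measurably in their marginals (Villani, 2009, Corollary 5.22).

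The newly revealed variable has law $P_h(\cdot|z_c)$ given the past. So the interaction has the correct law, and

$$\mathbb E\big[\rho_{\mathcal S}(X_{h,c,i},Y_{h,c,i})\mid\text{past}\big]\le\sigma_c.$$

Write $\mathcal T_{h,c,t}f=\mathcal T(f;Y_{h,c,1},\dots,Y_{h,c,t})$. Define

$$D_h=\max_{c,t}\sum_{i\le t}\big(\rho_{\mathcal S}(X_{h,c,i},Y_{h,c,i})-2\sigma_c\big),\qquad\beta_h=\frac{4\tau D_h}n,$$

where $t$ runs from $0$ to the final length of the list of $(h,c)$. In particular $\beta_h\ge0$. By Lemma 7, if $c$ holds $t\ge n$ samples at the start of episode $k$, then

$$|\widehat{\mathcal T}_{h,c}^kf-\mathcal T_{h,c,t}f|\le8\tau\sigma_c+\beta_h\quad\text{for every }2\tau\text{-Lipschitz }f.\tag{9}$$

**Lemma 8.** *With probability at least $1-e^{-\ell}$, $\sum_h\beta_h\le\vartheta H\tau\sigma$.*

*Proof.* Fix a cell $c_h$ and an integer $t_h\in[0,K]$ for each $h$. Since $e^x\le1+2x$ on $[0,1]$, each factor $\exp(\rho_{\mathcal S}(X_{h,c,i},Y_{h,c,i})-2\sigma_c)$ has conditional mean at most one. Multiply, in order of time, the factors with $c=c_h$ and $i\le t_h$. The product is a supermartingale.

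There are at most $e^{H\iota}$ choices of $(c_h,t_h)_h$. Markov's inequality and a union bound give $\sum_hD_h\le H\iota+\ell$ with probability at least $1-e^{-\ell}$. On this event, (6) gives

$$\sum_h\beta_h\le\tau\sigma\cdot\frac{\eta\tau(H\iota+\ell)}{\Lambda}\le\vartheta H\tau\sigma.\qquad∎$$

## Appendix D. Approximate optimism

The shortfall in episode $k$ is

$$\Omega_k=\big(g_1^k(s_1^k)\big)_-+\sigma\sum_{h=2}^H\big\|(g_h^k)_-\big\|_\infty.$$

**Lemma 9.** *On the event of Lemma 8, and outside a further event of probability at most $e^{-\ell}$, we have $\sum_k\Omega_k\le8\mathcal B$.*

*Proof.* **Step 1: a lower envelope.** Set $\underline V_{H+1}=0$ and

$$\underline q_h(c)=r_h(z_c)+\gamma\inf_{t\ge n}\mathcal T_{h,c,t}\underline V_{h+1}+\tau\sigma_c,$$

$$\underline Q_h(z)=\min\Big\{Q_h^\gamma(z),\ \min_c\big[\underline q_h(c)+2\tau\rho(z,z_c)\big]\Big\},\qquad\underline V_h(s)=\max_{a\in\mathcal A_0}\underline Q_h(s,a).$$

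The function $\underline V_h$ is $2\tau$-Lipschitz and depends only on the ideal samples of steps $h,\dots,H$. The function $F_h=U_h-\underline V_h$ is nonnegative and $3\tau$-Lipschitz.

Let $B_{H+1}=0$ and $B_h=\beta_h+\gamma B_{h+1}$. We claim that $V_h^k\ge\underline V_h-B_h$ for all $k$. Suppose this holds at step $h+1$. By Lemma 7 and (9), every finite value entering the running minimum (3) is at least $\underline q_h(c)-B_h$. Since also $1/\sigma\ge Q_h^\gamma$, we get $Q_h^k\ge\underline Q_h-B_h$. This proves the claim, and so

$$(g_h^k)_-\le F_h+B_h,\qquad B_1+\sigma\sum_{h\ge2}B_h=\sum_h\beta_h.\tag{10}$$

**Step 2: an exponential moment.** Fix $s_\circ\in\mathcal S$ and define

$$S_h=\sigma\sum_{h'>h}F_{h'}(s_\circ),\qquad\bar F_h=F_h+S_h,\qquad m_h=\sup_s\mathbb Ee^{\bar F_h(s)/\epsilon}.$$

Then $m_{H+1}=1$. We show that $m_h\le4\kappa m_{h+1}$.

Fix $s$, and choose $z=(s,a)$ with $a\in\mathcal A_0$ and $U_h(s)=Q_h^\gamma(z)$. Put

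$$\zeta_c=P_hU_{h+1}(z_c)-\inf_{t\ge n}\mathcal T_{h,c,t}\underline V_{h+1}.$$

We have $F_h(s)\le Q_h^\gamma(z)-\underline Q_h(z)$, and $Q_h^\gamma$ is $\tau$-Lipschitz. Hence

$$F_h(s)\le\max\Big\{0,\ \max_c\big[\gamma\zeta_c-\tau\rho(z,z_c)-\tau\sigma_c\big]\Big\}.$$

Since $\tau/\epsilon\ge1/\sigma$, this yields

$$e^{\bar F_h(s)/\epsilon}\le e^{S_h/\epsilon}+\sum_ce^{-(\rho(z,z_c)+\sigma_c)/\sigma}\,e^{(\gamma\zeta_c+S_h)/\epsilon}.\tag{11}$$

The first term has mean at most $m_{h+1}$, because $S_h\le\bar F_{h+1}(s_\circ)$.

For the other terms, let $\mathbb E'$ denote expectation given the ideal samples of steps after $h$. This conditioning fixes $\underline V_{h+1}$ and $S_h$. By (6), Theorem 5 applies to the variables $\underline V_{h+1}(Y_{h,c,i})$ and gives $\mathbb E'e^{\zeta_c/\epsilon}\le4e^{P_hF_{h+1}(z_c)/\epsilon}$. Concavity of $x\mapsto x^\gamma$ and then convexity of the exponential give

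$$\begin{aligned}\mathbb E'e^{(\gamma\zeta_c+S_h)/\epsilon}&\le4\exp\Big(\frac{\gamma P_hF_{h+1}(z_c)+S_h}\epsilon\Big)\\&=4\exp\Big(\frac{\gamma P_h\bar F_{h+1}(z_c)+\sigma\bar F_{h+1}(s_\circ)}\epsilon\Big)\\&\le4\Big(\gamma P_he^{\bar F_{h+1}/\epsilon}(z_c)+\sigma e^{\bar F_{h+1}(s_\circ)/\epsilon}\Big).\end{aligned}$$

By Fubini's theorem, the last expression has mean at most $4m_{h+1}$. Taking expectations in (11) proves $m_h\le4\kappa m_{h+1}$. Thus $m_1\le(4\kappa)^H$.

**Step 3: the initial states.** If they are oblivious, Jensen's inequality gives $\mathbb E\exp\big(\frac1{K\epsilon}\sum_k\bar F_1(s_1^k)\big)\le(4\kappa)^H$. So, with probability at least $1-e^{-\ell}$,

$$\frac1K\sum_k\bar F_1(s_1^k)\le\epsilon\big(H\log(4\kappa)+\ell\big)\le\vartheta H\tau\sigma.$$

If they are adaptive, then $|\widetilde{\mathcal C}_J|\le e^\ell$. With probability at least $1-e^{-\ell}$, a union bound gives $\bar F_1\le\epsilon(H\log(4\kappa)+2\ell)\le2\vartheta H\tau\sigma$ on $\widetilde{\mathcal C}_J$. By the Lipschitz property, $\bar F_1\le2\vartheta H\tau\sigma+3\tau\sigma$ everywhere.

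Finally, (10) and $\max F_h\le F_h(s_\circ)+3\tau$ give

$$\Omega_k\le\bar F_1(s_1^k)+3(H-1)\tau\sigma+\sum_h\beta_h.$$

Summing over $k$ and using Lemma 8, we obtain $\sum_k\Omega_k\le8\vartheta HK\tau\sigma\le8\mathcal B$ in both cases. ∎

## Appendix E. Concentration

Let $\psi(x)=x+4\eta x^2$, and define

$$\Psi_{h,c,t}(f)=\frac1t\sum_{i\le t}\psi\big(f(Y_{h,c,i})-P_hf(z_c)\big),\qquad\Psi_h^k=\Psi_{h,c_h^k,t_h^k}.$$

This functional is convex in $f$.

Take a deterministic $f$ of range at most $4\tau$ and a number $\theta\in[\eta,1/(\Gamma\tau)]$. For $x=f(Y_{h,c,i})-P_hf(z_c)$ we have $|\psi(x)|\le2|x|\le1/\theta$. Therefore

$$\mathbb Ee^{\theta\psi(x)}\le1+(4\eta\theta+4\theta^2)\mathbb V_h(f,z_c)\le e^{8\theta^2\mathbb V_h(f,z_c)}.$$

Define $E_{h,c}(f,\theta)=\sup_{t\ge1}\theta t\big(\Psi_{h,c,t}(f)-8\theta\mathbb V_h(f,z_c)\big)_+$. This definition and the maximal inequality for nonnegative supermartingales give

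$$\Psi_{h,c,t}(f)\le8\theta\mathbb V_h(f,z_c)+\frac{E_{h,c}(f,\theta)}{\theta t},\qquad\mathbb P\big(E_{h,c}(f,\theta)>x\big)\le e^{-x}.\tag{12}$$

The variable $E_{h,c}(f,\theta)$ depends only on the ideal samples of $(h,c)$.

We also need to move variances from cell centres to visited points. If $f$ is $L$-Lipschitz, then $(f-P_hf(z))^2$ is $2L^2$-Lipschitz. Hence

$$\mathbb V_h(f,z_c)\le\mathbb V_h(f,z)+2L^2\rho(z,z_c).\tag{13}$$

**Lemma 10.** *With probability at least $1-e^{-\ell}$,*

$$\sum\nolimits'\big(\Psi_h^k(U_{h+1})\big)_+\le8\eta\sum\nolimits'\mathbb V_h(U_{h+1},z_h^k)+C\mathcal B.$$

*Proof.* Write $E_{h,c}=E_{h,c}(U_{h+1},\eta)$ and $Z_{h,c}=\min\{E_{h,c}^2,\iota E_{h,c}\}$. For $c=c_h^k$ and $t=t_h^k$, (12) and (13) give

$$\big(\Psi_h^k(U_{h+1})\big)_+\le8\eta\mathbb V_h(U_{h+1},z_h^k)+\tau\sigma_c+\tau\sigma+\Big(\frac{E_{h,c}}{\eta t}-\tau\sigma\Big)_+.$$

The sum of the last term over $n\le t\le K$ is at most $\iota E_{h,c}/\eta$. By (6), it is also at most

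$$\frac1{\eta n}\sum_{t\ge1}(E_{h,c}-t\eta\tau\sigma)_+\le\frac{E_{h,c}^2}{2n\eta^2\tau\sigma}\le\frac{E_{h,c}^2}\eta.$$

So, by Lemma 6, the last term contributes at most $2\eta^{-1}\sum_{h,c}Z_{h,c}$ in total.

The variables $Z_{h,c}$ are independent. By $e^x\le1+xe^x$ and the tail bound in (12),

$$\mathbb Ee^{Z_{h,c}/(2\iota)}\le1+\frac1{2\iota}\mathbb E\big[E_{h,c}^2e^{E_{h,c}/2}\big]\le1+\frac8\iota.$$

Hence $\sum_{h,c}Z_{h,c}\le16HN+2\iota\ell$ with probability at least $1-e^{-\ell}$. Now apply (7) and Lemma 6. ∎

**Lemma 11.** *With probability at least $1-e^{-\ell}$,*

$$\sum\nolimits'\big(\Psi_h^k(g_{h+1}^k)\big)_+\le\sum\nolimits'\Big[\frac{16}{\Gamma\tau}\mathbb V_h(g_{h+1}^k,z_h^k)+\frac{68\sigma}\Gamma\|g_{h+1}^k\|_\infty\Big]+C\mathcal B.$$

*Proof.* Put $\theta=1/(\Gamma\tau)$, $M_j=\Gamma\tau\sigma_j/\sigma$ and $\omega_j=\tau\sqrt{\sigma_j}$. Let $\Pi_j$ map each state to a nearest point of $\widetilde{\mathcal C}_j$.

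**Step 1: a deterministic class.** Let $\mathfrak G$ be the set of arrays $G=(G_{k,j}(x))$, indexed by $k\in[K]$, $0\le j\le J$ and $x\in\widetilde{\mathcal C}_j$, that are non-increasing in $k$ and satisfy

$$G_{k,j}(x)\in\omega_j\mathbb Z\cap[-M_j-\omega_j,M_j+\omega_j].$$

This grid has at most $5M_j/\omega_j=5\Gamma\sqrt{\sigma_j}/\sigma$ points. A non-increasing sequence of length $K$ is determined by the multiplicities of its values, each of which lies in $\{0,\dots,K\}$. Therefore

$$\log|\mathfrak G|\le5\Gamma\iota\widetilde\Sigma/\sigma.$$

Let $E_{h,c}^*(G)$ be the maximum of $E_{h,c}(G_{k,j}\circ\Pi_j,\theta)$ over those $(k,j)$ for which $G_{k,j}$ has range at most $4\tau$. An empty maximum is zero. By (12),

$$\mathbb Ee^{E_{h,c}^*(G)/2}\le2K(J+1)\le e^\iota.$$

Use independence over $(h,c)$ and a union bound over $\mathfrak G^H$. With probability at least $1-e^{-\ell}$,

$$\sum_{h,c}E_{h,c}^*(G^h)\le2\big(HN\iota+H\log|\mathfrak G|+\ell\big)\quad\text{for all }G^1,\dots,G^H\in\mathfrak G.\tag{14}$$

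The rest of the proof is deterministic on this event.

**Step 2: unbiased rounding.** Let $\operatorname{clip}_j$ denote truncation to $[-M_j,M_j]$. For $u\in[0,1)$ define

$$G_{k,j}^{h,u}(x)=\omega_j\Big\lfloor\frac{\operatorname{clip}_j(g_{h+1}^k(x))}{\omega_j}+u\Big\rfloor.$$

Because $g_{h+1}^k$ is non-increasing in $k$, the array $G^{h,u}$ belongs to $\mathfrak G$.

Fix $k>n$ and $h$, and abbreviate $g=g_{h+1}^k$ and $c=c_h^k$. Let $j\le J$ be the largest index with $\|g\|_\infty\le M_j$. It exists because $M_0\ge1/\sigma$. Either $j=J$ or $\|g\|_\infty>M_j/2$, so

$$\tau\sigma_j\le\tau\sigma+2\sigma\|g\|_\infty/\Gamma.\tag{15}$$

No truncation occurs at this index. The functions $f_u=G_{k,j}^{h,u}\circ\Pi_j$ have range at most $4\tau$, and

$$\int_0^1f_u\,du=g\circ\Pi_j,\qquad\|g\circ\Pi_j-g\|_\infty\le3\tau\sigma_j,\qquad\|f_u-g\|_\infty\le4\tau\sqrt{\sigma_j}.$$

Since $|\psi'|\le3$ on $[-3\tau,3\tau]$ and $\Psi_h^k$ is convex,

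$$\Psi_h^k(g)\le\Psi_h^k(g\circ\Pi_j)+18\tau\sigma_j\le\int_0^1\Psi_h^k(f_u)\,du+18\tau\sigma_j.$$

Also $\mathbb V_h(f_u,z_c)\le2\mathbb V_h(g,z_c)+32\tau^2\sigma_j$. Applying (12) and (13), we obtain

$$\Psi_h^k(g)\le16\theta\mathbb V_h(g,z_h^k)+18\tau\sigma_c+34\tau\sigma_j+\frac1{\theta t_h^k}\int_0^1E_{h,c}^*(G^{h,u})\,du.\tag{16}$$

The right side is nonnegative, so it also bounds $(\Psi_h^k(g))_+$.

**Step 3: summation.** By Lemma 6, the sum of $1/t_h^k$ over the uses of one cell at step $h$ is at most $2\iota$. The array $G^{h,u}$ is the same for every episode and every cell. So (14) bounds the total of the last term in (16) by

$$4\Gamma\tau\iota\Big(HN\iota+\frac{5\Gamma H\iota\widetilde\Sigma}\sigma+\ell\Big)\le C\mathcal B.$$

Here we used $\Gamma\tau\iota^2\le1/\eta$ and (7). Lemma 6 and (15) handle the two middle terms of (16). ∎

## Appendix F. Proof of Theorem 2

Define the Bellman residuals and their conditional sums by

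$$e_h^k=\big(Q_h^k(z_h^k)-r_h(z_h^k)-\gamma P_hV_{h+1}^k(z_h^k)\big)_+,\qquad\mathcal E_k=\mathbb E_k\sum_he_h^k.$$

### F.1 Bounds for one episode

**Lemma 12.** *For every $k$,*

$$V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\le\mathcal E_k+\Omega_k+2H\tau\sigma,\tag{17}$$

$$\sigma\sum_h\|g_{h+1}^k\|_\infty\le\mathcal E_k+2\Omega_k+3H\tau\sigma,\tag{18}$$

$$\mathbb E_k\sum_h\mathbb V_h(g_{h+1}^k,z_h^k)\le18\tau(\mathcal E_k+\Omega_k),\tag{19}$$

$$\eta\,\mathbb E_k\sum_h\mathbb V_h(U_{h+1},z_h^k)\le6H\tau\sigma.\tag{20}$$

*Proof.* Drop the superscript $k$, and put $y_h=g_h(s_h)-\gamma P_hg_{h+1}(z_h)$. Since $V_h(s_h)=Q_h(z_h)$ and $U_h(s_h)\ge Q_h^\gamma(z_h)$, we have $y_h\le e_h$. By telescoping,

$$\bar y:=\mathbb E_k\sum_hy_h=g_1(s_1)+\sigma\mathbb E_k\sum_hg_{h+1}(s_{h+1}),\qquad-\Omega_k\le\bar y\le\mathcal E_k.\tag{21}$$

Every action satisfies $Q_h^\gamma(s,a)\le U_h(s)+\tau\sigma$, because $\mathcal A_0$ is a $\sigma$-cover. Summing this along an arbitrary policy gives

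$$V_1^*(s_1)\le U_1(s_1)+\sigma\sum_h\max U_{h+1}+H\tau\sigma.$$

Summing the residuals along $\pi^k$ gives

$$V_1^{\pi^k}(s_1)\ge V_1(s_1)+\sigma\mathbb E_k\sum_hV_{h+1}(s_{h+1})-\mathcal E_k.$$

As $U_{h+1}$ has range at most $\tau$, the difference is at most $2H\tau\sigma-\bar y+\mathcal E_k$. This proves (17).

From (21) and $|x|=x+2x_-=2x_+-x$, we obtain

$$\sigma\mathbb E_k\sum_h|g_{h+1}(s_{h+1})|\le\mathcal E_k+2\Omega_k,\qquad\mathbb E_k\sum_h|y_h|\le2\mathcal E_k+\Omega_k.$$

The first bound implies (18), since $g_{h+1}$ has range at most $3\tau$. Together the two bounds give $\mathbb E_k\sum_h|P_hg_{h+1}(z_h)-g_h(s_h)|\le3(\mathcal E_k+\Omega_k)$. Lemma 13 then yields (19).

Finally, the drift $P_hU_{h+1}(z_h)-U_h(s_h)$ is at most $\sigma P_hU_{h+1}(z_h)\le1$. Its expected sum is $-U_1(s_1)\ge-H$. So the expected sum of its absolute values is at most $3H$, and Lemma 13 bounds the variance sum in (20) by $6H\tau$. The definition of $\nu$ bounds the same sum by $H\tau^2\nu$. It is therefore at most $6H\tau^2\bar\nu=6H\tau\sigma/\eta$. ∎

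### F.2 Putting the bounds together

Let $k>n$, $c=c_h^k$ and $V=V_{h+1}^k$. We have $\rho(z_h^k,z_c)\le\sigma_c$. The function $r_h$ is 1-Lipschitz and $P_hV$ is $2\tau$-Lipschitz. Hence (3) and (4) give

$$e_h^k\le\big(\widehat{\mathcal T}_{h,c}^kV-P_hV(z_c)\big)_++14\tau\sigma_c.$$

In particular $e_h^k\le17\tau$, by Lemma 7.

The sample variance of $V=U_{h+1}+g_{h+1}^k$ is at most twice the sum of the sample variances of the two summands. An unbiased sample variance is at most twice the mean squared deviation from any constant. Together with (9), this gives

$$e_h^k\le\big(\Psi_h^k(U_{h+1})\big)_++\big(\Psi_h^k(g_{h+1}^k)\big)_++22\tau\sigma_c+\beta_h.$$

Put

$$L_k=\sum_h\Big[8\eta\mathbb V_h(U_{h+1},z_h^k)+\frac{16}{\Gamma\tau}\mathbb V_h(g_{h+1}^k,z_h^k)\Big]\in[0,H\tau],\qquad\mathcal E=\sum_{k>n}\mathcal E_k.$$

On the events of Lemmas 8–11, Lemma 6 and (18) give

$$\sum\nolimits'e_h^k\le\sum_{k>n}L_k+\frac{68}\Gamma\mathcal E+C\mathcal B.$$

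By Lemma 14, each of the following holds with probability at least $1-e^{-\ell}$:

$$\mathcal E\le2\sum\nolimits'e_h^k+34H\tau\ell,\qquad\sum_{k>n}L_k\le2\sum_{k>n}\mathbb E_kL_k+H\tau\ell.$$

By (19), (20) and Lemma 9, $\sum_{k>n}\mathbb E_kL_k\le\frac{288}\Gamma\mathcal E+C\mathcal B$. Combining these inequalities,

$$\mathcal E\le\frac{1288}\Gamma\mathcal E+C\mathcal B\le\frac12\mathcal E+C\mathcal B.$$

Thus $\mathcal E\le C\mathcal B$. The first $n$ episodes cost at most $nH\le\mathcal B$. Now (17) and Lemma 9 give $\mathcal R(K)\le C\mathcal B$.

We used six events, each of which fails with probability at most $e^{-\ell}\le\delta/6$. ∎

## Appendix G. Proof of Theorem 4

Notation in this appendix is local, and $\|\cdot\|$ is the supremum norm. Each episode is divided into rounds. In a round, the learner can steer to a point of a $d$-dimensional box and try to jump to a rewarding state. The jump is slightly more likely near one hidden point.

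### G.1 Construction

Set

$$b=\frac{\lambda_0}9,\quad\mu=1-\frac1\tau\le\lambda_p,\quad p=\frac{\bar\nu}{16},\quad m=d_S+1,\quad R=\Big\lfloor\frac Hm\Big\rfloor\ge2,\quad I=\Big\lfloor\frac R2\Big\rfloor.$$

Round $i\le R$ consists of steps $(i-1)m+1,\dots,im$. The initial state is $x_0=(b,\dots,b)$. With superscripts denoting coordinates, let

$$\phi(s)=(1-s^{(1)}/b)_+,\qquad w(a)=\min\{1,2a^{(1)}\}.$$

The reward is $r(s)=r_0(\phi(s)-\frac12)_+$ with $r_0=b/2$ at steps $h\le mR$, and zero afterwards. It is 1-Lipschitz for $\rho$.

Let $y(s)$ be $s-x_0$ with each coordinate truncated to $[0,b]$. Define maps into $[0,2b]^{d_S}$ by

$$T_0(s)=(1-\mu\phi(s))x_0,\qquad T_1(s,a)=x_0+b\big(a^{(1)},y^{(1)}(s),\dots,y^{(d_S-1)}(s)\big),$$

$$T(s,a)=(1-w(a))T_0(s)+w(a)T_1(s,a).$$

We have $\phi(T_0(s))=\mu\phi(s)$ and $\phi(T_1)=0$. Since $\phi$ is convex,

$$\phi(T(s,a))\le\mu\phi(s).\tag{22}$$

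From any state, $d_S$ applications of $T$ with suitable $a^{(1)}\in[\frac12,1]$ reach any prescribed point of $\mathcal X=x_0+\prod_{j\le d_S}[b^j/2,b^j]$.

Let $\Delta=c_2\min\{\bar\nu,\bar\sigma\}$. Take a grid $\Theta\subset\mathcal X\times[\frac12,1]^{d_A}$ of spacing $2\Delta$ with $M\ge c_3\Delta^{-d}$ points, where $c_3=c_3(d,\lambda_0)>0$. Choose $c_2=c_2(d,\lambda_0)$ so small that

$$\Delta\le p,\qquad M\ge32,\qquad\xi:=\frac{2\Delta^2K}{pM}\le\frac\Lambda{1024}.\tag{23}$$

This is possible because $\xi\le32c_2^{d+2}\Lambda/c_3$.

For $\theta\in\Theta^I$, put $f_i(z)=(\Delta-\|z-\theta_i\|)_+$ if $i\le I$, and $f_i=0$ otherwise. At the last step of round $i$, the next state is $0$ with probability $\alpha_i(z)=w(a)(p+f_i(z))$, and is $T(z)$ otherwise. At all other steps it is $T(z)$.

The variance of a 1-Lipschitz function under any transition is at most $2p\le\nu$. It remains to check the Wasserstein condition, which is unchanged when both metrics are doubled. In the supremum norm, the distance between the transitions at $z$ and $z'$ is at most

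$$\|T(z)-T(z')\|+2b|\alpha_i(z)-\alpha_i(z')|.$$

If only the state changes, this is at most $((1-w)\mu+3bw)\|s-s'\|$. If only the action changes, it is at most $(5b+4b)\|a-a'\|$. Both coefficients are at most $\lambda_p$, so Assumption 1 holds.

### G.2 The cost of missing the hidden point

Let $u_i$ be the optimal value at the start of round $i$, with $u_{R+1}=0$. Put

$$D_i=u_i(0)-u_i(x_0),\qquad p_i=\max\alpha_i\le2p,\qquad\chi=\phi\,\mathbf 1[\phi>\tfrac12].$$

We claim that, for $i\le R$,

$$u_i(x_0)=u_{i+1}(x_0)+p_iD_{i+1},\qquad r(s)\le u_i(s)-u_i(x_0)\le r_0\tau\chi(s).\tag{24}$$

We argue by backward induction, assuming $0\le u_{i+1}-u_{i+1}(x_0)\le r_0\tau\chi$. Steering to a maximizer of $\alpha_i$ gives

$$u_i(s)\ge r(s)+u_{i+1}(x_0)+p_iD_{i+1}.$$

In the other direction, $r\le r_0\chi$, and $\chi(T(s,a))\le\mu\chi(s)$ by (22). Hence

$$u_i(s)\le u_{i+1}(x_0)+p_iD_{i+1}+r_0\chi(s)\Big(\sum_{j<m}\mu^j+\tau\mu^m\Big).$$

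The last bracket equals $\tau$. Since $\chi(x_0)=0$, this proves (24).

Next let $i\le I+1$ and $l=\min\{R-i,\lfloor\tau/(4m)\rfloor\}$. From state $0$, play $a=0$ for $l$ rounds and then act optimally. The first $lm+1$ states have $\phi\ge3/4$, so (24) gives

$$u_i(0)\ge\frac{(lm+1)r_0}4+u_{i+l}(x_0),\qquad u_i(x_0)\le u_{i+l}(x_0)+2pl\,r_0\tau.$$

We have $2p\tau\le1/4$ and $m\ge2$. Also $l+1\ge\tau/(4m)$, because $R-I\ge H/(4m)$. Therefore

$$D_i\ge\frac{r_0(l+1)}4\ge\frac{r_0\tau}{16m}.\tag{25}$$

By (22), each step multiplies $\mathbb E\phi$ by at most $\mu$ and adds at most $2p$. So $\mathbb E\phi(s_h)\le2p\tau\le1/8$ under every policy. Each round thus starts with $\chi=0$ with probability at least $3/4$.

Call round $i\le I$ a *hit* if $\|z_{im}-\theta_i\|<\Delta$. The regret of an episode is the expected sum, over rounds $i\le R$, of

$$u_i(s_{(i-1)m+1})-(\text{reward in round }i)-u_{i+1}(s_{im+1}).$$

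Each term has nonnegative mean given the starting state of the round. For a given policy, that state also determines whether the round is a hit. If round $i\le I$ starts with $\chi=0$ and is not a hit, it earns no reward and jumps with probability at most $p$. By (24), its term then has mean at least $\Delta D_{i+1}$.

Let $N_k\in[0,I]$ be the number of hits in episode $k$, and let $\mathbb E_k$ condition on the past and on $\pi^k$. By (25),

$$\mathcal R(K)\ge\frac{r_0\tau\Delta}{16m}\Big(\frac34IK-\sum_k\mathbb E_kN_k\Big).$$

By Lemma 14, $\sum_k\mathbb E_kN_k\le2\sum_kN_k+IK/4$, except with probability $e^{-K/8}\le e^{-\sqrt K}\le\delta$. Let $A_\theta=\{\sum_kN_k\le IK/8\}$. On $A_\theta$, outside that exceptional event,

$$\mathcal R(K)\ge\frac{r_0\tau\Delta IK}{64m}\ge c\min\{HK\tau\bar\nu,\mathfrak R(\Lambda)\},$$

because $I\ge H/(6m)$. It remains to find $\theta$ with $\mathbb P_\theta(A_\theta)>2\delta$.

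### G.3 Change of measure

Removing $f_i$ changes the transition only at a hit in round $i$. There, convexity and the $\chi^2$ bound show that the Kullback–Leibler divergence of the transition without $f_i$ from the one with $f_i$ is at most

$$\frac{f_i^2}{(p+f_i)(1-p-f_i)}\le\frac{2\Delta^2}p.$$

The $M$ possible hit regions are disjoint. So under any law that does not depend on $\theta_i$, the expected number of hits in round $i$, averaged over $\theta_i$, is at most $K/M$.

**Case 1: $\log(1/\delta)\le H$.** Here $\xi\le1/512$. Fix $i$ and the other coordinates of $\theta$, and let $\mathbb P'$ be the law of the interaction with $f_i$ removed. By the chain rule, $\mathrm{KL}(\mathbb P'\|\mathbb P_\theta)$ is at most $\xi$ on average over $\theta_i$.

By Pinsker's and Jensen's inequalities, the expected number of hits in round $i$ under $\mathbb P_\theta$ is on average at most $K(1/M+\sqrt{\xi/2})\le K/16$. Hence some $\theta$ satisfies $\mathbb E_\theta\sum_kN_k\le IK/16$. Markov's inequality gives $\mathbb P_\theta(A_\theta)\ge1/2>2\delta$.

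**Case 2: $\log(1/\delta)>H$.** Here $\delta<e^{-4}$ and $\Lambda\le2\log(1/\delta)/H$. Let $\mathbb P_0$ be the law with all $f_i$ removed. By averaging, some $\theta$ satisfies $\mathbb E_0\sum_kN_k\le IK/M$. For this $\theta$, (23) gives

$$\mathbb P_0(A_\theta)\ge\frac12,\qquad\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\le I\xi\le\frac{\log(1/\delta)}{512}.$$

By data processing, $\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\ge\mathbb P_0(A_\theta)\log(1/\mathbb P_\theta(A_\theta))-\log2$. Thus $\mathbb P_\theta(A_\theta)\ge\frac14\delta^{1/256}>2\delta$. ∎

## Appendix H. Auxiliary lemmas

The first lemma is a form of the law of total variance. The second is a standard multiplicative martingale bound.

**Lemma 13.** *Fix a deterministic Markov policy and an initial state. Let $f_1,\dots,f_H$ have range at most $B$, and let $f_{H+1}=0$. Then*

$$\mathbb E\sum_h\mathbb V_h(f_{h+1},z_h)\le2B\,\mathbb E\sum_h\big|P_hf_{h+1}(z_h)-f_h(s_h)\big|.$$

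*Proof.* Put $X_h=f_h(s_h)$ and $d_h=P_hf_{h+1}(z_h)-X_h$. Since $|\mathrm{Cov}(X_h,d_h)|\le B\,\mathbb E|d_h|$,

$$\mathbb E\mathbb V_h(f_{h+1},z_h)=\mathrm{Var}(X_{h+1})-\mathrm{Var}(X_h+d_h)\le\mathrm{Var}(X_{h+1})-\mathrm{Var}(X_h)+2B\,\mathbb E|d_h|.$$

Sum over $h$ and use $X_{H+1}=0$. ∎

**Lemma 14.** *Let $(X_k)$ be a finite adapted sequence in $[0,B]$, and let $\mu_k$ be the conditional mean of $X_k$ given the past. For $x>0$, each of the following holds with probability at least $1-e^{-x}$:*

$$\sum_k\mu_k\le2\sum_kX_k+2Bx,\qquad\sum_kX_k\le2\sum_k\mu_k+Bx.$$

*Proof.* On $[0,1]$ we have $e^{-u}\le1-u/2$ and $e^u\le1+2u$. So $\exp\big(\sum_k(\mu_k/2-X_k)/B\big)$ and $\exp\big(\sum_k(X_k-2\mu_k)/B\big)$ have mean at most one. Apply Markov's inequality. ∎
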